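\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\covM}{\operatorname{cov}(\mathcal{M})}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\cf}{\operatorname{cf}}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\si}{\sigma}
\newcommand{\vp}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{The nets that inherit sequential stability of the infimum of lower-semicontinuous convex functions on metrizable compact convex sets}
\author{Claude}
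\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a directed set $N$, call a lower-semicontinuous (l.s.c.) convex function $f$ on a metrizable compact convex set $K$ \emph{$N$-stable} if $\inf f_\nu\to\inf f$ whenever a net $(f_\nu)_{\nu\in N}$ of l.s.c.\ convex functions on $K$ tends to $f$ pointwise. On the real line, Pinelis showed that sequences and arbitrary nets lead to the same notion of stability. We determine how much of this survives in infinite dimensions. Sequential stability implies $N$-stability for all $K$ and $f$ if and only if every real function on $N$ takes only countably many values on some cofinal subset. For $N$ of cardinality at most continuum, this means that $N$ has a countable cofinal subset. A single compact convex subset of Hilbert space, constructed in ZFC, is a counterexample for every other $N$, including $\omega_1$. The proof uses a necessary and sufficient condition for the sequential stability of real-valued l.s.c.\ convex functions on down-closed compact convex sets. If $f$ is continuous, and either the $f_\nu$ are continuous or $K$ has an internal point, then the least cardinality of a directed set for which the implication can fail is exactly $\covM$, the covering number of the meager ideal.
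\end{abstract}

\tableofcontents

\section{Summary and discussion}\label{intro}

Throughout, $K$ is a nonempty compact convex subset of $\R^T$, where $T$ is countable and $\R^T$ carries the product topology. Every metrizable compact convex subset of a Hausdorff locally convex space is affinely homeomorphic to such a set. After a rescaling of the coordinates, $K$ becomes a norm-compact subset of $\ell_2$.

Let $\Gamma(K)$ denote the set of l.s.c.\ convex functions $f\colon K\to(-\infty,\infty]$, and write $\dom f:=\{x\in K\colon f(x)<\infty\}$. Call $f\in\Gamma(K)$ \emph{nondegenerate} if
\[
\dom f\supseteq(1-t)c+tK\quad\text{for some }c\in K\text{ and }t\in(0,1].
\]
Every real-valued $f\in\Gamma(K)$ is nondegenerate. For $K=[0,1]$, nondegeneracy means that $\card\dom f>1$. Continuous functions will always be real-valued. For a directed set $N$, let $\cf N$ be the least cardinality of a cofinal subset, and let $\cc:=\card\R$.

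\begin{definition}
Let $N$ be a directed set. A function $f\in\Gamma(K)$ is \emph{$N$-stable} if
\[
\inf_K f_\nu\to\inf_K f
\]
for every net $(f_\nu)_{\nu\in N}$ in $\Gamma(K)$ that tends to $f$ pointwise. It is \emph{sequentially stable} if it is $\NN$-stable.
\end{definition}

Pinelis \cite{pinelis} characterized the convex functions on an interval whose infimum is stable under pointwise convergent sequences of convex functions. He also proved that these functions are stable under all nets \cite[Theorem~9]{pinelis}. In particular, by \cite[Corollary~2a]{pinelis}, a nondegenerate function on $[0,1]$ is $N$-stable for every $N$.

Two simple remarks determine the form of the corresponding question in infinite dimensions. Suppose that $K$ is infinite-dimensional, $f$ is nondegenerate, and $m:=\inf f$.

First, the approximating functions must have some regularity, although none is required in \cite{pinelis}. Take affinely independent points $x_0,x_1,\dots$ in $\dom f$, extend the vectors $x_n-x_0$ ($n\ge1$) to a Hamel basis, and let $l_n$ be the coordinate functional of $x_n-x_0$. The convex functions $f-(f(x_n)-m+1)\,l_n(\cdot-x_0)$ tend to $f$ pointwise, and each takes the value $m-1$.

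Second, $f$ cannot be stable under all nets. For each finite set $F\subset K$ there is a continuous affine function that vanishes on $F$ but not on all of $\dom f$. Adding a suitable multiple of it to $f$ lowers the infimum below $m-1$.

The question is therefore which directed sets inherit stability from sequences.

\begin{center}***\end{center}

The following theorem answers this question completely.

\begin{theorem}\label{th:main}
There is a compact convex set $K_*$ on which every nondegenerate function is sequentially stable and such that, for every directed set $N$, the following conditions are equivalent:
\begin{enumerate}[(I)]
\item for every $K$, each sequentially stable $f\in\Gamma(K)$ is $N$-stable;
\item at least one nondegenerate $f\in\Gamma(K_*)$ is $N$-stable;
\item every function $\varphi\colon N\to\R$ takes only countably many values on some cofinal subset of $N$.
\end{enumerate}
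\end{theorem}

\begin{corollary}\label{cor:main}
Let $f\in\Gamma(K_*)$ be nondegenerate and let $\cf N\le\cc$. Then $f$ is $N$-stable if and only if $N$ has a countable cofinal subset. In particular, $f$ is sequentially stable but not $\omega_1$-stable.
\end{corollary}

All proofs are in Section~\ref{proofs}. Some bound on $\cf N$ is needed in the corollary, since the ordinal $\cc^+$ satisfies (III).

The proof of (III)$\implies$(I) extracts a pointwise convergent sequence from the net and makes no use of convexity. So, on $K_*$, the passage from sequences to nets is valid only when it would be valid without convexity.

\begin{center}***\end{center}

The construction of $K_*$ is guided by a geometric criterion. For $x,y\in K$ put
\[
h_x(y):=\max\{\la\in[0,1]\colon y\in\la x+(1-\la)K\}.
\]
This is the largest weight that $x$ can have in a representation of $y$ as a convex combination of points of $K$. A point $o\in K$ is \emph{internal} if $h_x(o)>0$ for all $x\in K$. Every finite-dimensional $K$ and every centrally symmetric $K$ has an internal point. Consider the condition
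\begin{equation}\label{eq:D}\tag{$D_N$}
\text{for every net $(x_\nu)_{\nu\in N}$ in $K$ there is $y\in K$ with }\limsup_\nu h_{x_\nu}(y)>0.
\end{equation}

Call $K$ \emph{down-closed} if $K\subseteq[0,\infty)^T$ and $0\le x\le y\in K$ implies $x\in K$, the order being coordinatewise. For such $K$ and $\la\in(0,1]$,
\begin{equation}\label{eq:order}
h_x(y)\ge\la\implies\la x\le y\implies h_x(y/2)\ge\la/2.
\end{equation}
The second implication holds because $0\le(y-\la x)/(2-\la)\le y$. Thus, for down-closed $K$, condition $(D_\NN)$ says that every sequence in $K$ has a subsequence whose coordinatewise supremum lies in a multiple of $K$.

Call $N$ \emph{$\si$-directed} if each countable subset of $N$ has an upper bound.

\begin{theorem}\label{th:crit}
Let $f\in\Gamma(K)$, and assume one of the following:
\begin{enumerate}[(i)]
\item $N=\NN$, the set $K$ is down-closed, and $f$ is nondegenerate;
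\item $N$ is $\si$-directed and $f$ is continuous.
\end{enumerate}
Then $f$ is $N$-stable if and only if $K$ satisfies \eqref{eq:D}.
\end{theorem}

For instance, every nondegenerate function on the cube $[0,1]^\NN$ is sequentially stable. The next example shows that the criterion cannot be tested by linear perturbations, and that down-closedness cannot be omitted from (i).

\begin{ex}
(a) Let $K$ consist of the nonnegative arrays $(x(k,j))_{1\le j\le k}$ such that $\sum_jx(k,j)\le1$ for each $k$. Let $x_n(k,j)$ be $1$ if $j=n$ and $0$ otherwise. A point $y\in K$ satisfies $\la x_n\le y$ for at most $1/\la$ values of $n$. Hence no nondegenerate function on $K$ is sequentially stable. However, a sequence of continuous linear functionals that tends to $0$ pointwise on $K$ does so uniformly. Indeed, $K$ is bounded in, and spans, the dual of $(\bigoplus_k\ell_\infty^k)_{\ell_1}$. The latter space has the Schur property \cite{tanbay}: its weakly null sequences are norm null.

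(b) Let $K\subset\R^\NN$ be the unit ball of $\ell_2$. Then $h_x(0)\ge1/2$ for all $x$, so \eqref{eq:D} holds for all $N$, and the zero function is $\omega_1$-stable. The coordinate functionals show that it is not sequentially stable. In view of Corollary~\ref{cor:main}, neither of these two kinds of stability implies the other.
\end{ex}

\begin{center}***\end{center}

The set $K_*$ has no internal point, and the nets used on it are built from the functions $h_x$, which are only semicontinuous in general. If either feature is excluded and $f$ is continuous, the answer changes.

Let $\covM$ be the least number of nowhere dense sets that cover $\R$. One obtains the same cardinal from any nonempty compact metric space without isolated points. It satisfies $\aleph_1\le\covM\le\cc$, and the equality $\covM=\aleph_1$ is independent of ZFC; see \cite{bart-judah}.

\begin{theorem}\label{th:cov}\
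\begin{enumerate}[(a)]
\item Let $f\in\Gamma(K)$ be continuous and sequentially stable. Let $(f_\nu)_{\nu\in N}$ be a net in $\Gamma(K)$ that tends to $f$ pointwise, with $\cf N<\covM$. If all $f_\nu$ are continuous, or if $K$ has an internal point, then $\inf f_\nu\to\inf f$.
\item There are a set $K=-K$ on which the zero function is sequentially stable, a directed set $N$ of cardinality $\covM$, and continuous linear functionals $l_\nu$, $\nu\in N$, such that $l_\nu\to0$ pointwise on $K$ and $\inf_K l_\nu\le-1$ for all $\nu$.
\end{enumerate}
\end{theorem}

So, for continuous functions on sets with an internal point, ZFC does not decide whether sequential stability extends to all nets of cardinality $\aleph_1$.

Besides \cite{pinelis}, the nearest earlier work appears to be the following. Ferger \cite{ferger} studies nets of real convex functions on $\R$, for which pointwise and locally uniform convergence agree. Salinetti and Wets \cite{salin-wets} compare pointwise convergence with convergence of epigraphs under an equi-semicontinuity hypothesis, which is not assumed here. Borwein and Vanderwerff \cite{bv96}, \cite[Chapter~8]{bv-book} relate the convergence of sequences of convex functions to sequential properties of Banach spaces, such as the Schur property. Avil\'es, Cascales, Kadets and Leonov \cite{ackl} study the filters along which Schur's theorem for $\ell_1$ remains true. That is a linear counterpart of our question, on the cube.

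Several of the tools have known antecedents. Lemma~\ref{lem:box} below is a convex form of Schur's theorem, and its proof adapts the classical Baire category argument. The requirement that convergent sequences have order-bounded subsequences is one of the axioms for the basic orders of Solecki and Todorcevic \cite{sol-tod}. The device of closing a set under an operation at the price of a factor $1/2$ goes back to Tsirelson \cite{tsirelson}. Part (b) of Theorem~\ref{th:cov} rests on Bartoszy\'nski's characterization of $\covM$ \cite{bart87}.

\section{Proofs}\label{proofs}

We begin with three observations.

The set $\{(y,\la)\in K\times[0,1]\colon y\in\la x+(1-\la)K\}$ is the convex hull of $K\times\{0\}$ and the point $(x,1)$, so it is compact and convex. Hence $h_x$ is concave and upper-semicontinuous, and $y\in\la x+(1-\la)K$ for all $\la\in[0,h_x(y)]$.

Next, if $f$ is nondegenerate, then there are $c\in K$, $t\in(0,1]$ and $j\in\R$ such that
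\begin{equation}\label{eq:bounded}
f\le j\quad\text{on }(1-t)c+tK.
\end{equation}
Indeed, let $K'\subseteq\dom f$ be a set of this form. By Baire's theorem, one of the closed sets $\{f\le j\}$ contains a neighborhood in $K'$ of some point $c'\in K'$. By compactness, this neighborhood contains $(1-s)c'+sK'$ for small $s>0$, and that set again has the required form.

Finally, for nondegenerate $f$ the number $m:=\inf f$ is finite, and pointwise convergence $f_\nu\to f$ gives $\limsup_\nu\inf f_\nu\le m$. So, if $\inf f_\nu\not\to m$, there are $\de>0$, a cofinal set $N_1\subseteq N$ and points $x_\nu\in K$ with
\begin{equation}\label{eq:bad}
f_\nu(x_\nu)\le m-\de\quad\text{for all }\nu\in N_1.
\end{equation}

\begin{lemma}\label{lem:nec}
If some nondegenerate $f\in\Gamma(K)$ is $N$-stable, then $K$ satisfies \eqref{eq:D}.
\end{lemma}

\begin{proof}
Suppose that $h_{x_\nu}\to0$ pointwise for some net $(x_\nu)_{\nu\in N}$ in $K$. With $c,t,j$ as in \eqref{eq:bounded}, put
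\[
f_\nu:=f-\frac{j-m+1}{t}\,h_{x_\nu}.
\]
Then $f_\nu\in\Gamma(K)$ and $f_\nu\to f$ pointwise. At the point $(1-t)c+tx_\nu$ we have $f\le j$ and $h_{x_\nu}\ge t$. Hence $\inf f_\nu\le m-1$ for all $\nu$.
\end{proof}

In the next lemma, $S$ is countable and $\|\cdot\|$ is the supremum norm. The word ``interior'' refers to this norm. All other topological terms refer to coordinatewise convergence on $\ell_\infty(S)$.

\begin{lemma}\label{lem:box}
Let $E,E_1,E_2,\dots$ be closed convex subsets of $\ell_\infty(S)$, where $E$ has nonempty interior. Suppose that each interior point of $E$ is eventually in $E_n$, and each point outside $E$ is eventually outside $E_n$. If $w_n\in E_n$, $\sup_n\|w_n\|<\infty$ and $w_n\to w$, then $w\in E$.
\end{lemma}

\begin{proof}
After a translation and the removal of finitely many terms, $0$ is an interior point of $E$ and belongs to every $E_n$. Let $p$ and $p_n$ be the Minkowski functionals of $E$ and $E_n$. They are sublinear and l.s.c., with values in $[0,\infty]$, and $p\le L\|\cdot\|$ for some real $L>0$.

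If $a>p(z)$, then $z/a$ is an interior point of $E$, so eventually $p_n(z)\le a$. If $0<a<p(z)$, then $z/a\notin E$, so eventually $p_n(z)\ge a$. Thus $p_n\to p$ pointwise.

Assume that $w\notin E$, so that $p(w)=1+2\de$ with $\de>0$. Put $u_n:=w_n-w$. Choose $R>\sup_n\|u_n\|$ and then $\tau>0$ with $2L\tau R\le\de$. The box
\[
B:=\{z\colon\|z-w\|\le\tau R\}
\]
is compact. For $z\in B$, sublinearity gives
\[
p(z+\tau w)\ge(1+\tau)p(z)-\tau p(z-w)\ge p(z)+\tau\big(p(w)-2L\tau R\big)\ge p(z)+\tau(1+\de).
\]
Also $p_n(z+\tau w)\le p_n(z-\tau u_n)+\tau$, because $p_n(w_n)\le1$. Therefore
\begin{equation}\label{eq:hump}
\liminf_np_n(z-\tau u_n)\ge p(z)+\tau\de\quad\text{for all }z\in B.
\end{equation}

Let $a:=\sup_Bp<\infty$. The set $U:=\{z\in B\colon p(z)>a-\tau\de/3\}$ is nonempty and open in $B$. The closed sets
\[
B_k:=\{z\in B\colon p_n(z)\le a+\tau\de/3\text{ for all }n\ge k\}
\]
cover $B$. By Baire's theorem, some $B_k$ contains a nonempty set $V\subseteq U$ that is open in $B$.

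The points $z$ for which $z-w$ has finite support and $\|z-w\|<\tau R$ are dense in $B$. Take such a point $z\in V$. Since $u_n\to0$ coordinatewise and $\|u_n\|<R$, the points $z-\tau u_n$ are eventually in $B$. They tend to $z$, so they are eventually in $V$. Hence, for all large $n$,
\[
p_n(z-\tau u_n)\le a+\tau\de/3<p(z)+2\tau\de/3,
\]
which contradicts \eqref{eq:hump}.
\end{proof}

Fix a countable dense subset $Z$ of $K$. For $o\in K$, introduce the countable set
\[
Q_o:=\{(1-s)o+sz\colon z\in Z,\ s\in[0,1]\text{ rational}\}\supseteq Z.
\]

\begin{lemma}\label{lem:face}
Let $f\in\Gamma(K)$ be continuous and let $o\in K$. Suppose that $g_n\in\Gamma(K)$, $\limsup_ng_n\le f$ on $K$, and $g_n\to f$ on $Q_o$. Then $g_n(x)\to f(x)$ for every $x\in K$ with $h_x(o)>0$.
\end{lemma}

\begin{proof}
Translate so that $o=0$. Since $h_x(0)>0$, we have $-\kappa x\in K$ for some $\kappa>0$. Fix a rational $s\in(0,1)$, and choose $\tau>0$ with $s(1+\tau)+s\tau/\kappa\le1$. For $z\in Z$, the point $z':=s(1+\tau)z-s\tau x$ is a convex combination of $z$, $-\kappa x$ and $0$, so it lies in $K$. From $(1+\tau)sz=z'+\tau sx$ we get
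\[
(1+\tau)g_n(sz)\le g_n(z')+\tau sg_n(x)+\tau(1-s)g_n(0).
\]
The points $sz$ and $0$ are in $Q_o$. Hence
\[
\tau s\liminf_ng_n(x)\ge(1+\tau)f(sz)-f(z')-\tau(1-s)f(0).
\]
Let $z\to x$ within $Z$. Then $z'\to sx$, and so $s\liminf_ng_n(x)\ge f(sx)-(1-s)f(0)$. Letting $s\uparrow1$ gives $\liminf_ng_n(x)\ge f(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:crit}]
Necessity follows from Lemma~\ref{lem:nec}. For sufficiency, assume \eqref{eq:D}, and suppose that $f_\nu\to f$ pointwise while \eqref{eq:bad} holds.

\emph{Case (i).} Pass to a subsequence along which $f_n(x_n)\le m-\de$. By $(D_\NN)$, \eqref{eq:order} and compactness, we may also assume that $x_n\to x\in K$ and that $\la x_n\le y$ for all $n$, where $y\in K$ and $\la\in(0,1]$. Let $c,t,j$ be as in \eqref{eq:bounded}. Replacing $y$ by $(y+c)/2$ and $\la$ by $\la/2$, we get $\la c\le y$ as well.

Let $S:=\{s\in T\colon y(s)>0\}$. Define $J\colon\ell_\infty(S)\to\R^T$ by $(Jv)(s):=y(s)v(s)$ on $S$ and $Jv:=0$ off $S$. Then $x_n=Jv_n$, $x=Jv_\infty$ and $c=Jv_c$ for some vectors of norm at most $1/\la$, and $v_n\to v_\infty$ coordinatewise. Put
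\[
E:=\{(v,r)\in\ell_\infty(S)\times\R\colon Jv\in K,\ f(Jv)\le r\},
\]
and define $E_n$ in the same way from $f_n$. These sets are convex and closed under coordinatewise convergence.

Since $K$ is down-closed, $J([0,1]^S)\subseteq K$. So, by \eqref{eq:bounded}, $E$ contains
\[
\big((1-t)v_c+t[0,1]^S\big)\times[j,\infty)
\]
and has nonempty norm interior. An interior point $(v,r)$ of $E$ satisfies $f(Jv)<r$, so it is eventually in $E_n$. A point $(v,r)\notin E$ satisfies $Jv\notin K$ or $f(Jv)>r$, so it is eventually outside $E_n$. Lemma~\ref{lem:box}, applied to the points $(v_n,m-\de)\in E_n$, now gives $f(x)\le m-\de$. This contradicts the definition of $m$.

\emph{Case (ii).} For each $\nu\in N$ choose $\mu(\nu)\in N_1$ with $\mu(\nu)\ge\nu$. Apply \eqref{eq:D} to the net $(x_{\mu(\nu)})_{\nu\in N}$. This gives $o\in K$ such that $h_{x_\mu}(o)>0$ for cofinally many $\mu\in N_1$.

Since $N$ is $\si$-directed and $Q_o$ is countable, eventually $f_\mu=f$ on all of $Q_o$. Fix $\mu\in N_1$ with this property and with $h_{x_\mu}(o)>0$. The set $Q_o$ is dense, $f_\mu$ is l.s.c., and $f$ is continuous, so $f_\mu\le f$ on $K$. Lemma~\ref{lem:face}, applied to the constant sequence $g_n=f_\mu$, gives $f_\mu(x_\mu)=f(x_\mu)\ge m$. This contradicts \eqref{eq:bad}.
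\end{proof}

The set $K_*$ is provided by the following lemma.

\begin{lemma}\label{lem:K*}
There are a down-closed compact convex set $K_*$ satisfying $(D_\NN)$ and points $x^\si\in K_*$, $\si\in\{0,1\}^\NN$, such that the set $\{\si\colon h_{x^\si}(y)>0\}$ is countable for each $y\in K_*$.
\end{lemma}

\begin{proof}
Let $T$ be the tree of finite binary strings. For $\si\in\{0,1\}^\NN$, let $\si|n\in T$ be its initial segment of length $n$. Let $M$ be the compact convex set of all $y\in[0,1]^T$ such that $y(\si|n)$ is nonincreasing in $n$ for each $\si$. For $y\in M$ put
\[
\bar y(\si):=\lim_ny(\si|n).
\]
Call $y\in M$ \emph{thin} if $\bar y(\si)>0$ for only countably many $\si$. We first show that two operations preserve thinness.

\emph{Claim 1. If a compact set $G\subseteq M$ consists of thin functions, then so does its closed convex hull.}

Let $y$ be in this hull. Then $y\in M$, and there is a Borel probability measure $P$ on $G$ with $y(s)=\int_Gz(s)\,P(dz)$ for all $s\in T$; see \cite[Proposition~1.2]{phelps}. Suppose that $y$ is not thin. Then, for some $\la>0$, the closed set
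\[
\{\si\colon\bar y(\si)\ge\la\}=\bigcap_n\{\si\colon y(\si|n)\ge\la\}
\]
is uncountable. So it carries a nonatomic Borel probability measure $\pi$. For each $n$,
\[
\la\le\int y(\si|n)\,\pi(d\si)=\int_G\Big(\int z(\si|n)\,\pi(d\si)\Big)P(dz).
\]
For each $z\in G$, the inner integral tends to $\int\bar z\,d\pi=0$ as $n\to\infty$. Dominated convergence gives $\la\le0$, a contradiction.

\emph{Claim 2. If thin functions $y_0,y_1,\dots$ converge to a thin function $y_\infty$, then $y:=\sup_iy_i$ is thin.}

Clearly $y\in M$. For all $\si$ outside a countable set, $\bar y_i(\si)=0$ for every $i\le\infty$. Fix such a $\si$ and let $\vp>0$. Choose $n$ with $y_\infty(\si|n)<\vp$. Then choose $I$ such that $y_i(\si|n)<\vp$ for all $i\ge I$. Finally, choose $n'\ge n$ such that $y_i(\si|n')<\vp$ for all $i<I$. By monotonicity, $y(\si|n')\le\vp$. Thus $\bar y(\si)=0$, which proves the claim.

\emph{The construction.} Enumerate $T$ as $s_1,s_2,\dots$, and metrize $[0,1]^T$ by
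\[
\rho(y,z):=\sum_{k\ge1}2^{-k}|y(s_k)-z(s_k)|\le1.
\]
Let $b^\si$ be the indicator of the branch $\{\si|n\colon n\ge0\}$. The set $G_0:=\{b^\si\colon\si\in\{0,1\}^\NN\}$ is compact and consists of thin functions.

Suppose that a nonempty compact set $G_r$ of thin functions has been defined. Let $K_r$ be its closed convex hull, and put
\begin{align*}
H_r&:=\{(y_i)_{i\ge0}\colon y_i\in K_r\text{ and }\rho(y_i,y_{i+1})\le2^{r-i}\text{ for all }i\ge0\},\\
G_{r+1}&:=\{\sup\nolimits_iy_i\colon(y_i)\in H_r\}.
\end{align*}
Every sequence in $H_r$ converges to a point of $K_r$. So, by Claims 1 and 2, $K_r$ and $G_{r+1}$ consist of thin functions.

The set $H_r$ is nonempty and compact in the product topology. On $H_r$ we have $|y_i(s_k)-y_I(s_k)|\le2^{k+r-I+1}$ for $i\ge I$. Hence $\max_{i\le I}y_i(s_k)$ tends to $\sup_iy_i(s_k)$ uniformly on $H_r$ as $I\to\infty$. The map $(y_i)\mapsto\sup_iy_i$ is therefore continuous on $H_r$, and $G_{r+1}$ is compact. This completes the recursion.

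Now define
\[
K_*:=\Big\{x\in[0,1]^T\colon x\le\sum_{r\ge0}2^{-r-1}y_r\ \text{ for some }(y_r)\in\prod_{r\ge0}K_r\Big\}.
\]
This set is convex and down-closed. It is compact, being the projection of a closed subset of $[0,1]^T\times\prod_rK_r$. It contains the points $x^\si:=b^\si/2$.

\emph{Countability.} Let $y\in K_*$, say $y\le Y:=\sum_r2^{-r-1}y_r$ with $y_r\in K_r$. Then $\bar Y=\sum_r2^{-r-1}\bar y_r$, so $Y$ is thin. If $\la:=h_{x^\si}(y)>0$, then $\la b^\si/2\le Y$ by \eqref{eq:order}, and hence $\bar Y(\si)\ge\la/2$. This is possible for only countably many $\si$.

\emph{Condition $(D_\NN)$.} Let $x_0,x_1,\dots$ be points of $K_*$, with $x_n\le\sum_r2^{-r-1}y_{n,r}$ and $y_{n,r}\in K_r$. The product $\prod_rK_r$ is compact and metrizable. So, after passing to a subsequence, there are $y_{\infty,r}\in K_r$ such that
\[
\rho(y_{n,r},y_{\infty,r})\le2^{-n-1}\quad\text{whenever }r\le n.
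\]
Then $\rho(y_{n,r},y_{n+1,r})\le2^{r-n}$ for $n\ge r$. The same inequality holds for $n<r$, because $\rho\le1$. Thus $(y_{n,r})_{n\ge0}\in H_r$, and
\[
z_{r+1}:=\sup_ny_{n,r}\in K_{r+1}\quad\text{for every }r\ge0.
\]
Take any $z_0\in K_0$ and put $z:=\sum_r2^{-r-1}z_r\in K_*$. For every $n$,
\[
z\ge\sum_{r\ge0}2^{-r-2}y_{n,r}\ge x_n/2.
\]
By \eqref{eq:order}, $h_{x_n}(z/2)\ge1/4$ along the chosen subsequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $K_*$ from Lemma~\ref{lem:K*}. By Theorem~\ref{th:crit}(i), every nondegenerate function on $K_*$ is sequentially stable. This also gives (I)$\implies$(II).

(II)$\implies$(III).\quad Suppose that (III) fails. Since $\card\{0,1\}^\NN=\cc$, there is a map $\varphi\colon N\to\{0,1\}^\NN$ under which no countable set has a cofinal preimage. In other words, $\varphi(\nu)$ eventually avoids any given countable set. By Lemma~\ref{lem:K*}, for each $y\in K_*$ we eventually have $h_{x^{\varphi(\nu)}}(y)=0$. So $K_*$ fails \eqref{eq:D}, and Lemma~\ref{lem:nec} shows that (II) fails.

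(III)$\implies$(I).\quad In (III), $\R$ may be replaced by any set of cardinality at most $\cc$. Moreover, (III) passes to every cofinal subset $N'$ of $N$. To see this, choose $\mu\colon N\to N'$ with $\mu(\nu)\ge\nu$, and let $\varphi\colon N'\to\R$. If $\varphi\circ\mu$ takes countably many values on a cofinal set $N''$, then $\varphi$ takes countably many values on the cofinal set $\mu(N'')$.

Let $f\in\Gamma(K)$ be sequentially stable, and let $f_\nu\to f$ pointwise, with $f_\nu\in\Gamma(K)$. Suppose that $\inf f_\nu$ lies outside some neighborhood of $\inf f$ for all $\nu$ in a cofinal set $N_1$.

Functions in $\Gamma(K)$ have closed epigraphs in a second countable space, so $\card\Gamma(K)\le\cc$. Hence there is a cofinal set $N_2\subseteq N_1$ such that $\Phi:=\{f_\nu\colon\nu\in N_2\}$ is countable. For $\nu\in N_2$ put
\[
\Phi_\nu:=\{f_\mu\colon\mu\in N_2,\ \mu\ge\nu\}.
\]
The set $\Phi$ has at most $\cc$ subsets. So there is a cofinal set $N_3\subseteq N_2$ on which $\nu\mapsto\Phi_\nu$ takes countably many values, say $\Phi_{\nu_1},\Phi_{\nu_2},\dots$, with repetitions allowed. For each $n$, choose $\mu_n\in N_2$ above $\nu_1,\dots,\nu_n$.

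Let $x\in K$ and let $V$ be a neighborhood of $f(x)$. There is $\nu\in N_3$ such that $g(x)\in V$ for all $g\in\Phi_\nu$. We have $\Phi_\nu=\Phi_{\nu_k}$ for some $k$, and $f_{\mu_n}\in\Phi_{\nu_k}$ for $n\ge k$. Thus $f_{\mu_n}\to f$ pointwise. Since all $\mu_n$ are in $N_1$, this contradicts the sequential stability of $f$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
If $N$ has a countable cofinal subset, then (III) holds, and so $f$ is $N$-stable. Conversely, let $f$ be $N$-stable, so that (III) holds. As shown above, (III) then holds for a cofinal subset $N'$ with $\card N'\le\cc$. Applying it to an injection of $N'$ into $\R$ gives a countable cofinal subset.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cov}]
(a) We use the following standard fact: a cover of $K$ by fewer than $\covM$ closed sets has a countable subcover. To verify it, let $U$ be the union of all open subsets of $K$ that are covered by countably many of the given sets. By the Lindel\"of property, $U$ is itself so covered. Suppose that $K\setminus U$ is nonempty. By the definition of $U$, each of the given sets meets $K\setminus U$ in a relatively nowhere dense set. Then $K\setminus U$ has no isolated points and is covered by fewer than $\covM$ nowhere dense sets, which is impossible.

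Now suppose that \eqref{eq:bad} holds, and let $N_0$ be a cofinal subset of $N$ with $\card N_0<\covM$. It is enough to find $\mu_n\in N_1$ such that $f_{\mu_n}\to f$ pointwise, since this contradicts sequential stability.

Assume first that the $f_\nu$ are continuous. For each $k\ge1$, the closed sets
\[
F_{\nu,k}:=\{x\in K\colon|f_\mu(x)-f(x)|\le1/k\text{ for all }\mu\ge\nu\},\qquad\nu\in N_0,
\]
cover $K$. Take a countable subcover for each $k$, and list all the indices used as $\nu_1,\nu_2,\dots$. Choose $\mu_n\in N_1$ above $\nu_1,\dots,\nu_n$. Then $f_{\mu_n}\to f$ pointwise.

Assume next that $K$ has an internal point $o$. In the definition of $F_{\nu,k}$, use only the inequality $f_\mu(x)\le f(x)+1/k$. These sets are still closed and still cover $K$, and we form the list $\nu_1,\nu_2,\dots$ as before. For each $q\in Q_o$ and $k\ge1$, add to the list an index beyond which $|f_\mu(q)-f(q)|\le1/k$. The resulting sequence satisfies $\limsup_nf_{\mu_n}\le f$ on $K$ and $f_{\mu_n}\to f$ on $Q_o$. By Lemma~\ref{lem:face}, it tends to $f$ pointwise.

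(b) We use Bartoszy\'nski's theorem (\cite{bart87}; see also \cite[Theorem~2.4.1]{bart-judah}): there is a family $\mathcal F\subseteq\NN^\NN$ of cardinality $\covM$ such that, for every $g\in\NN^\NN$, some $\varphi\in\mathcal F$ satisfies $\varphi(i)\ne g(i)$ for all large $i$.

Split $\NN$ into consecutive intervals $I_1,I_2,\dots$ with $\card I_n=n^2$. Let $T_n$ be the countable collection of all nonempty sets of at most $n$ functions from $I_n$ to $\NN$. Put
\[
C_n:=\{u+v/n\colon\|u\|_{\ell_1(T_n)}\le1,\ \|v\|_{\ell_\infty(T_n)}\le1\}\quad\text{and}\quad K:=\prod_{n\ge1}C_n.
\]
The set $K$ is compact, convex and symmetric. It is the dual unit ball of $X:=(\bigoplus_nX_n)_{\ell_1}$, where $X_n$ is $\ell_1(T_n)$ with the equivalent norm $\|\cdot\|_\infty+\|\cdot\|_1/n$. Each $X_n$ has the Schur property, and an $\ell_1$-sum of Schur spaces is a Schur space \cite{tanbay}. So $X$ has the Schur property.

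To check sequential stability, let $f_k\in\Gamma(K)$ tend to $0$ pointwise. By the Hahn--Banach theorem, for large $k$ there are a finitely supported linear functional $l_k$ and a number $a_k\in[f_k(0)-1/k,f_k(0)]$ such that $f_k\ge a_k+l_k$ on $K$. Then $\limsup_kl_k\le0$ on $K$, and by symmetry $l_k\to0$ on $K$. Thus $l_k\to0$ weakly in $X$, and hence in norm. Therefore $\inf f_k\ge a_k-\|l_k\|_X\to0$, while $\inf f_k\le f_k(0)\to0$.

It remains to construct the net. Let $N$ be the set of nonempty finite subsets of $\mathcal F$, ordered by inclusion, so that $\card N=\covM$. For $\nu\in N$ with $\card\nu=n$, put
\[
A_\nu:=\{\psi|_{I_n}\colon\psi\in\nu\}\in T_n\quad\text{and}\quad l_\nu(y):=y(n,A_\nu),\quad y\in K.
\]
Each $l_\nu$ is a coordinate functional, and $\inf_Kl_\nu\le-1$.

Fix $y\in K$. For each $n$, fewer than $n$ sets $A\in T_n$ satisfy $|y(n,A)|>2/n$. Together these sets contain at most $n^2=\card I_n$ functions. So we can define $g\in\NN^\NN$ in such a way that, for each $n$, it agrees with each of these functions at some point of $I_n$.

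Choose $\varphi\in\mathcal F$ and $n_0$ such that $\varphi(i)\ne g(i)$ for all $i\in I_n$ and all $n\ge n_0$. If $\varphi\in\nu$ and $\card\nu=n\ge n_0$, then $A_\nu$ contains $\varphi|_{I_n}$, which agrees with $g$ nowhere on $I_n$. Hence $|l_\nu(y)|\le2/n$. Since $\card\nu\to\infty$ along $N$, we conclude that $l_\nu(y)\to0$.
\end{proof}

\end{document}
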